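# Decontamination of Mutually Contaminated Models from Strongly Mixing Sources, with No Mixing Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiclass classification with label noise, each training sample is a mixture of the class distributions, with unknown proportions. Blanchard and Scott (2014) constructed a discrimination rule that is consistent for i.i.d. samples when the classes are jointly irreducible and the mixing matrix is recoverable. We remove the i.i.d. assumption. Each class may be any stationary strongly mixing source, with the same law in every sample and no condition on its mixing rate. The contamination may follow any pattern independent of the sources, and its proportions need not converge, provided their limit points are recoverable. On any countably generated feature space, we give one rule that is almost surely consistent for all such models. Joint irreducibility and recoverability can also be relaxed, to a determinant condition and a trace condition. We then show that no rule is consistent if the sources are only ergodic, or if a class keeps only its marginal distribution from one sample to another. Finally, no rule that ignores the order of the observations is consistent throughout our model.

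## 1 Introduction

A mutual contamination model consists of unknown base distributions $P_1,\dots,P_L$ and samples from the mixtures

$$\tilde P_i=\sum_{j=1}^L\pi_{ij}P_j,\qquad i=1,\dots,L,$$

where the stochastic matrix $\Pi=(\pi_{ij})$ is also unknown. In classification with label noise, $P_j$ is the distribution of class $j$, and sample $i$ holds the examples that were labeled $i$. The aim is a classifier that performs well on the $P_j$.

Theorem 1 of Blanchard and Scott (2014) gives a rule whose error converges in probability to the optimum. It assumes that the $P_j$ are jointly irreducible, that $\Pi$ is recoverable, and that each sample is i.i.d. The last assumption is restrictive for data recorded over time. Successive measurements from one source are correlated, and contamination may arrive in bursts or drift.

Independence matters here for a specific reason. The matrix $\Pi$ is determined by extreme ratios of probabilities of sets, and these sets may be arbitrarily small. Estimators therefore use a confidence bound to decide which small sets to trust. A known mixing rate would supply such a bound. With an unknown rate, empirical frequencies can approach their expectations arbitrarily slowly, and no such bound exists.

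We show that decontamination is nevertheless possible. Empirical frequencies approach their *medians* at a speed that does not depend on the process. This remains true for frequencies computed along an arbitrary fixed set of times. The medians may be poor approximations to the probabilities of small sets, but they are nonnegative and they are the same in every sample. The contaminated frequencies therefore keep the linear structure that identifies $\Pi$.

### 1.1 Related Work

Blanchard et al. (2016) treat two classes, for which Scott (2015) and Reeve and Kabán (2019) give rates under further assumptions. Katz-Samuels et al. (2019) recover jointly irreducible distributions, up to order, under any mixing matrix of full column rank. Li et al. (2021) replace anchor points by a sufficiently scattered condition, and de Juan et al. (2026) give finite-sample bounds for estimating the noise matrix. To our knowledge, the statistical guarantees in this line of work all concern independent observations. Our determinant criterion is due to Fu et al. (2018), and we claim no novelty for it as a method of identification.

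For dependent data without contamination, Steinwart et al. (2009) prove consistency of support vector machines, with tuning fixed in advance, under polynomial mixing rates. Lovas and Tukora (2026) study median-of-means methods for strongly mixing sequences. Adams and Nobel (1998) and Nobel (1999) show that ergodicity alone does not permit density estimation or classification on the unit interval. Our counterexamples use a stagewise construction in the spirit of theirs. They live on a countable space, where ergodicity does suffice if $\Pi$ is known.

The closest contamination model with dependence that we know is that of Lacour and Vandekerkhove (2026). There a Markov chain switches between a reference process, whose distribution is known or separately observed, and an unknown i.i.d. sequence. In our model every source is unknown and dependent, and the switching need not be Markov or stationary.

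### 1.2 Outline

Section 2 defines the model, and Section 3 states the concentration result. Section 4 gives the decontamination procedure and the main result, Theorem 1. Section 5 gives the impossibility results. Proofs are in the appendices.

## 2 Label Noise with Dependent Sources

Let $L\ge2$. The feature space $\mathcal X$ carries a countably generated $\sigma$-algebra, such as the Borel sets of a separable metric space. This assumption takes the place of the approximating VC classes of Blanchard and Scott. Fix a list $C_1=\mathcal X,\ C_2=\emptyset,\ C_3,\dots$ of the sets in a countable generating algebra, and write

$$p_m=(P_1(C_m),\dots,P_L(C_m))^T .$$

Unless otherwise indicated, $\|\cdot\|$ is the $\ell_1$ norm or the matrix norm it induces. Inequalities between vectors are coordinatewise.

A stationary process $(Z_t)_{t\in\mathbb Z}$ is *strongly mixing* if

$$\alpha(g)=\sup\big\{|\Pr(E\cap F)-\Pr(E)\Pr(F)|:\ E\in\sigma(Z_t,\,t\le0),\ F\in\sigma(Z_t,\,t\ge g)\big\}$$

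tends to $0$ as $g\to\infty$. The data are generated as follows.

**(M1)** For each class $j$ there is a stationary strongly mixing process with marginal $P_j$, called *source* $j$. For each pair $(i,j)$, the *stream* $(Z^{ij}_t)_t$ has the law of source $j$.

**(M2)** The array $Y=(Y^i_t)$ of *hidden labels*, with values in $\{1,\dots,L\}$, is independent of each stream. Observation $t$ of sample $i$ is $X^i_t=Z^{ij}_t$, where $j=Y^i_t$.

Nothing more is assumed about the joint law. The streams may depend on each other, and $Y$ may be deterministic. The learner sees $X^i_1,\dots,X^i_n$ for each $i$. If the sample sizes differ, $n$ is the smallest of them. The role of the mixing matrix is played by

$$\Pi_n(i,j)=\tfrac1n\,\#\{t\le n: Y^i_t=j\}.$$

The classical model is the case of independent i.i.d. streams and independent hidden labels with $\Pr(Y^i_t=j)=\pi_{ij}$. In that case $\Pi_n\to\Pi$ almost surely.

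A classifier is a measurable map $f:\mathcal X\to\{1,\dots,L\}$. Its error is

$$R(f)=\Phi\big((P_j(f=\ell))_{j,\ell}\big),$$

where $\Phi$ is a given continuous function on $[0,1]^{L\times L}$. Examples are the minmax error $\max_jP_j(f\ne j)$ and any weighted average of the class errors. Let $R^*=\inf_fR(f)$.

## 3 Empirical Frequencies and Their Medians

Throughout, the median of a random variable means its smallest median.

**Proposition 1.** *Let $(Z_t)$ be stationary and strongly mixing, and let $h_1,h_2,\dots$ be measurable functions with values in $[0,1]$. Let $\mu_{k,m}$ be the median of $2^{-k}\sum_{t=1}^{2^k}h_m(Z_t)$.*

*(a) $\sup_m|\mu_{k,m}-\mathbb Eh_m(Z_0)|\to0$ as $k\to\infty$.*

*(b) For any deterministic sets $S_k\subseteq\{1,\dots,2^k\}$, almost surely*

$$\sum_{k\ge0}\sum_{m\ge1}\frac1{m^2}\Big(2^{-k}\sum_{t\in S_k}\big(h_m(Z_t)-\mu_{k,m}\big)\Big)^2<\infty .$$

The convergence in (a) has no universal rate. By contrast, (b) says that in a late window of $J$ consecutive values of $k$, all but $o(J)$ of them have deviations at most $m/\sqrt J$ for every $m$. It is important that the centers $\mu_{k,m}$ do not depend on the sets $S_k$.

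The proof has three steps. First, for any stationary process, these averages can be predicted from the past with square-summable errors. Second, strong mixing forces variables that are predictable in this sense to stay near their medians. Third, averaging over time shifts removes the dependence of the medians on $S_k$.

## 4 Decontamination

### 4.1 Conditions for Recovery

Recall that $P_1,\dots,P_L$ are *jointly irreducible* if $\sum_j\gamma_jP_j$ is a probability distribution only when all $\gamma_j\ge0$. A stochastic matrix is *recoverable* if it has an inverse with positive diagonal and nonpositive off-diagonal entries. These are characterizations from Lemmas 1 and 2 of Blanchard and Scott (2014).

Call a stochastic matrix $B$ *admissible* if it is invertible and $\operatorname{tr}B>\operatorname{tr}(B\Sigma)$ for every permutation matrix $\Sigma\ne I$. The trace condition says that no renaming of the classes increases the sum of the proportions of correct labels. Our conditions are the following.

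**(P)** If $G$ is a real $L\times L$ matrix with $|\det G|\ge1$, and $\sum_jG_{ij}P_j$ is a probability distribution for every $i$, then $G$ is a permutation matrix.

**(N)** Almost surely, every limit point of $(\Pi_n)$ is admissible.

**Lemma 1.** *Joint irreducibility implies (P), and (P) implies that $P_1,\dots,P_L$ are linearly independent. Every recoverable matrix is admissible. In general, (P) is strictly weaker than joint irreducibility, and admissibility is strictly weaker than recoverability.*

On a finite space, (P) also follows from the sufficiently scattered condition of Fu et al. (2018, Theorem 1).

### 4.2 Estimating the Base Distributions

Let $K=\lfloor\log_2n\rfloor$. Choose any integers $J=J_n\to\infty$ with $J\le K/2$, and put

$$M=\lfloor J^{1/6}\rfloor,\qquad W_n=\{K-J+1,\dots,K\}.$$

For the finitely many $n$ with $M<2$, the output is arbitrary. The procedure uses the frequency vectors $q_{k,m}\in[0,1]^L$ defined by

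$$q_{k,m}(i)=2^{-k}\,\#\{t\le2^k:X^i_t\in C_m\}.$$

**Step 1.** For each $k\in W_n$, call an index $m\le M$ *retained* if $\|q_{k,m}\|\ge1/M$. Solve

$$\max_A|\det A|\quad\text{subject to}\quad A\mathbf 1=\mathbf 1,\quad\max_{i,j}|A_{ij}|\le M,\quad Aq_{k,m}\ge0\ \text{ for all retained }m.\tag{1}$$

Among the maximizers, let $\hat A_k$ be one with the largest value of $\operatorname{tr}(A^{-1})$.

**Step 2.** For $m\le M$, let $\hat p_m$ be the coordinatewise median of the vectors $\hat A_kq_{k,m}$, $k\in W_n$, clipped to $[0,1]^L$.

The feasible set of (1) is compact, contains $I$, and is invariant under row permutations. Hence $\hat A_k$ exists and is invertible. The data enter through finitely many counts, so any fixed way of breaking ties gives a measurable procedure.

Call the array $(q_{k,m})$ *regular* if there is a $k_0$ such that, for all $k\ge k_0$ and all $m$,

$$q_{k,m}=B_kx_{k,m}+r_{k,m},\tag{2}$$

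where

- (i) the $B_k$ lie in a compact set of admissible matrices;
- (ii) $x_{k,m}\ge0$ and $\sup_m\|x_{k,m}-p_m\|\to0$;
- (iii) $\sum_{k\ge k_0}\sum_mm^{-2}\|r_{k,m}\|^2<\infty$.

**Proposition 2.** *Under (M1), (M2) and (N), the array $(q_{k,m})$ is almost surely regular.*

**Proposition 3.** *If (P) holds and $(q_{k,m})$ is regular, then $\max_{m\le M}\|\hat p_m-p_m\|\to0$ as $n\to\infty$.*

### 4.3 A Consistent Discrimination Rule

Let $\mathcal F_M$ be the finite set of classifiers whose decision regions all occur among $C_1,\dots,C_M$. For $f\in\mathcal F_M$, define $\hat R(f)$ by replacing each $P_j(C_m)$ in $R(f)$ with $\hat p_m(j)$. Let $\hat f_n$ minimize $\hat R$ over $\mathcal F_M$.

**Theorem 1.** *Under (M1), (M2), (P) and (N),*

$$\max_{m\le M}\|\hat p_m-p_m\|\to0\qquad\text{and}\qquad R(\hat f_n)\to R^*\qquad\text{almost surely.}$$

*In particular, this holds under (M1) and (M2) if the $P_j$ are jointly irreducible and $\Pi_n$ converges almost surely to a recoverable matrix.*

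The rule uses no information about the mixing coefficients or the hidden labels. On favorable data, its asymptotic rate can be made arbitrarily close to the parametric one.

**Proposition 4.** *In addition to the assumptions of Theorem 1, suppose that $\sum_g\alpha(g)<\infty$ for every source. Suppose also that for each $j$ some set $C_{m_j}$ has positive probability under $P_j$ and zero probability under the other classes. Then*

$$\max_{m\le M}\|\hat p_m-p_m\|=O_P(2^{J_n}n^{-1/2}).$$

*If moreover $\Phi$ is Lipschitz and $R^*$ is attained in $\bigcup_M\mathcal F_M$, then $R(\hat f_n)-R^*$ satisfies the same bound.*

Here $J_n$ may tend to infinity as slowly as desired.

The method also applies when labels are flipped in a single data stream. Let $(X_t,Y_t)$ be stationary and strongly mixing, with $\rho_j=\Pr(Y_0=j)>0$ for all $j$. Let $P_j$ be the law of $X_0$ given $Y_0=j$. Let $(\varphi_t)$ be any random sequence of maps from $\{1,\dots,L\}$ to itself, independent of this process. The learner observes $(X_t,\varphi_t(Y_t))$ for $t\le n$. Put

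$$T_n(i,j)=\tfrac1n\#\{t\le n:\varphi_t(j)=i\}.$$

Redefine $q_{k,m}(i)$ as the fraction of points in $C_m$ among those with $t\le2^k$ and observed label $i$, and as zero if there are no such points.

**Corollary 1.** *Assume (P). Assume that, almost surely, every limit point $T$ of $(T_n)$ has no zero row, and that $T\operatorname{diag}(\rho)$ becomes admissible when its rows are normalized to sum to one. Then the conclusions of Theorem 1 hold in the label flipping model.*

## 5 Limits to Decontamination

The next result concerns three natural attempts to extend or simplify Theorem 1. A process is *finitely dependent* if $\alpha(g)=0$ for some $g$.

**Theorem 2.** *Let $L=2$, let $\mathcal X$ be countably infinite, and let $R$ be the minmax error. Consider any rule $\hat f_n$, possibly randomized, that is consistent in probability whenever*

- *the two samples are uncontaminated, independent of each other, stationary and finitely dependent; and*
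- *each class charges a point that the other does not.*

*In each of cases (a)–(c) below, there is a model for which*

$$R^*=0\qquad\text{and}\qquad\limsup_n\Pr\big(R(\hat f_n)\ge\tfrac14\big)>0 .$$

*In this model (M2) holds, the streams are independent and stationary, and $P_1,P_2$ have disjoint supports. The hidden labels are independent, with $\Pr(Y^i_t=j)=\pi_{ij}$ for the recoverable matrix $\Pi=\begin{pmatrix}1&0\\1/2&1/2\end{pmatrix}$.*

*(a) The model satisfies (M1) with "ergodic" in place of "strongly mixing".*

*(b) Every stream of class $j$ is strongly mixing with marginal $P_j$, but streams of the same class may have different laws.*

*(c) Provided the rule depends on each sample only through its empirical distribution, the model satisfies (M1), and hence all assumptions of Theorem 1.*

The rule of Blanchard and Scott is a function of the empirical distributions. By (c), it cannot be consistent throughout the setting of Theorem 1, however its penalties are tuned as functions of $n$.

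All three obstructions come from not knowing $\Pi$. In each example the samples are ergodic on a countable space, so their empirical distributions converge in total variation. With $\Pi$ known, multiplying them by $\Pi^{-1}$ would recover $P_1$ and $P_2$.

## 6 Discussion

Decontamination does not require confidence bounds for the contaminated probabilities. It is enough to control the deviations from nonnegative surrogates that are shared by all samples. Strong mixing provides such surrogates at any mixing rate.

Our results are asymptotic. The rule examines at most $(\log_2 n)^{1/6}$ sets, problem (1) is not convex, and Proposition 4 is not uniform over models. We make no claim of practical efficiency. We also do not claim that (P) and (N) are necessary.

## A Proofs for Section 3

Write $\mathcal G_s=\sigma(Z_t:t\le s)$. We use the covariance inequality of Ibragimov (1962): if $|\xi|,|\zeta|\le1$, $\xi$ is $\mathcal G_s$-measurable, and $\zeta$ is $\sigma(Z_t:t\ge s+g)$-measurable, then $|\operatorname{Cov}(\xi,\zeta)|\le4\alpha(g)$. For $h$ with values in $[0,1]$ and $S\subseteq\{1,\dots,2^k\}$, it gives

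$$\operatorname{Var}\Big(2^{-k}\sum_{t\in S}h(Z_t)\Big)\le2^{-k}\Big(1+8\sum_{g=1}^{2^k}\alpha(g)\Big).\tag{3}$$

### A.1 Prediction from the Past

The following lemma combines the martingale projections familiar from Gordin (1969) with a Hardy-type inequality. It needs only stationarity.

**Lemma A.1.** *Let $h$ take values in $[0,1]$ and let $g\ge1$. There are numbers $v_k$ with $\sum_{k\ge0}v_k\le7(g+2)^2$ such that*

$$\mathbb E\big(U-\mathbb E[U\mid\mathcal G_{-g}]\big)^2\le v_k$$

*for every $U=2^{-k}\sum_{t=1}^{2^{k+1}}b_th(Z_t)$ with deterministic coefficients $|b_t|\le1$.*

*Proof.* Let $\Delta_s=\mathbb E[\,\cdot\mid\mathcal G_s]-\mathbb E[\,\cdot\mid\mathcal G_{s-1}]$ and $\gamma_d=\|\Delta_{-d}h(Z_0)\|_{L^2}$ for $d\ge0$. By orthogonality, $\sum_d\gamma_d^2\le1$. By stationarity, $\|\Delta_sh(Z_t)\|_{L^2}=\gamma_{t-s}$ for $t\ge s$, while $\Delta_sh(Z_t)=0$ for $t<s$.

Put $N_k=(g+2)2^k$. The decomposition

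$$U-\mathbb E[U\mid\mathcal G_{-g}]=\sum_{s=1-g}^{2^{k+1}}\Delta_sU$$

has at most $N_k$ orthogonal terms, each of $L^2$ norm at most $2^{-k}\sum_{d<N_k}\gamma_d$. We may therefore take

$$v_k=\frac{(g+2)^2}{N_k}\Big(\sum_{d<N_k}\gamma_d\Big)^2\le\frac{2(g+2)^2}{\sqrt{N_k}}\sum_{d<N_k}\sqrt{d+1}\,\gamma_d^2 .$$

The inequality follows from Cauchy–Schwarz and $\sum_{d<N}(d+1)^{-1/2}\le2\sqrt N$. Now sum over $k$, using $\sum_{k:N_k>d}N_k^{-1/2}\le3.5\,(d+1)^{-1/2}$. ∎

### A.2 From Predictability to Concentration

The next proof adapts the classical argument that passes from symmetrization to centering at medians.

**Lemma A.2.** *Let $(Z_t)$ be stationary and strongly mixing. Let $U_1,U_2,\dots$ be bounded $\sigma(Z_t:t\ge1)$-measurable variables with medians $\nu_1,\nu_2,\dots$. Suppose that for every $g\ge1$,*

$$V_g=\sum_\lambda\mathbb E\big(U_\lambda-\mathbb E[U_\lambda\mid\mathcal G_{-g}]\big)^2<\infty .$$

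*Then $\sum_\lambda(U_\lambda-\nu_\lambda)^2<\infty$ almost surely.*

*Proof.* Fix $g$ and $r>0$ such that $\delta=2V_g/r^2+16\alpha(g)\le1/4$. For a fixed $d$, put $U=(U_1,\dots,U_d)$, $\nu=(\nu_1,\dots,\nu_d)$ and $W=\mathbb E[U\mid\mathcal G_{-g}]$. Let $W'$ be a copy of $W$ independent of $U$. Define

$$\psi(x)=1-e^{-\|x\|_2^2/r^2}=1-\int\cos\langle\omega,x\rangle\,d\Gamma(\omega),\qquad\Gamma=\mathcal N(0,2r^{-2}I_d).$$

For each $\omega$, expand $\cos\langle\omega,U-W\rangle$ as a product of cosines plus a product of sines. Applying the covariance inequality to both products gives

$$\mathbb E\psi(U-W')\le\mathbb E\psi(U-W)+8\alpha(g)\le V_g/r^2+8\alpha(g)=\delta/2 .$$

So some deterministic $c\in\mathbb R^d$ has $\mathbb E\psi(U-c)\le\delta/2$. Since $\psi(x)>1/2$ when $\|x\|_2>r$, the event $E=\{\|U-c\|_2\le r\}$ has probability at least $1-\delta\ge3/4$.

For each $\lambda$, the event $|U_\lambda-c_\lambda|\ge|\nu_\lambda-c_\lambda|$ has probability at least $1/2$. Its intersection with $E$ has probability at least $1/4$. Thus

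$$r^2\ge\mathbb E\big[\|U-c\|_2^2\,\mathbf 1_E\big]\ge\tfrac14\|\nu-c\|_2^2 ,$$

and consequently $\Pr(\|U-\nu\|_2>3r)\le\delta$. This bound does not depend on $d$. Let $d\to\infty$, then $r\to\infty$, then $g\to\infty$. ∎

### A.3 Proof of Proposition 1

A median differs from the mean by at most one standard deviation, so (a) follows from (3).

For (b), let $\theta_k=2^{-k}|S_k|$ and $b_{k,t}=\mathbf 1\{t\in S_k\}-\theta_k$ for $1\le t\le2^k$. Then $|b_{k,t}|\le1$ and $\sum_tb_{k,t}=0$. For $0\le s<2^k$, define

$$H_{k,m}=2^{-k}\sum_{t=1}^{2^k}h_m(Z_t),\qquad D_{k,m,s}=2^{-k}\sum_{t=1}^{2^k}b_{k,t}h_m(Z_{t+s}),\qquad\bar D_{k,m}=2^{-k}\sum_{s=0}^{2^k-1}D_{k,m,s}.$$

The quantity to be bounded is

$$2^{-k}\sum_{t\in S_k}\big(h_m(Z_t)-\mu_{k,m}\big)=D_{k,m,0}+\theta_k(H_{k,m}-\mu_{k,m}).\tag{4}$$

By stationarity, the median $\nu_{k,m}$ of $D_{k,m,s}$ does not depend on $s$.

Apply Lemma A.2 to the countable family of all the variables

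$$m^{-1}H_{k,m},\qquad m^{-1}D_{k,m,0},\qquad m^{-1}2^{-k/2}D_{k,m,s}.$$

Its hypothesis holds because Lemma A.1 gives $V_g\le21(g+2)^2\sum_mm^{-2}$. Using Jensen's inequality for the average over $s$, we obtain almost surely

$$\sum_{k,m}m^{-2}\Big[(H_{k,m}-\mu_{k,m})^2+(D_{k,m,0}-\nu_{k,m})^2+(\bar D_{k,m}-\nu_{k,m})^2\Big]<\infty .\tag{5}$$

It remains to show that the $\nu_{k,m}$ are small. We use a spectral square-function estimate of the kind found in Jones et al. (1996). By Herglotz's theorem, $\mathbb E[h_m(Z_t)h_m(Z_0)]=\int_{-\pi}^{\pi}e^{itx}\,d\sigma_m(x)$ for a measure $\sigma_m$ of mass at most one. Hence

$$\mathbb E\bar D_{k,m}^2=\int\Big|2^{-k}\sum_{t=1}^{2^k}b_{k,t}e^{itx}\Big|^2\,\Big|2^{-k}\sum_{s=0}^{2^k-1}e^{isx}\Big|^2d\sigma_m(x).$$

The first modulus is at most $\min(1,2^k|x|)$, because the $b_{k,t}$ sum to zero. The second is at most $\min(1,\pi/(2^k|x|))$. So the integrand vanishes at $x=0$ and is otherwise at most $\min\big(4^kx^2,\ \pi^2/(4^kx^2)\big)$. The sum of these bounds over $k$ is at most $8\pi/3$.

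It follows that $\sum_{k,m}m^{-2}\bar D_{k,m}^2<\infty$ almost surely. The third term in (5) then gives $\sum_{k,m}m^{-2}\nu_{k,m}^2<\infty$, and the second gives $\sum_{k,m}m^{-2}D_{k,m,0}^2<\infty$ almost surely. Together with the first term and (4), this proves (b). ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 1

Under joint irreducibility, any $G$ as in (P) is stochastic. Its rows have Euclidean norm at most one, with equality only for the basis vectors $e_j$. By Hadamard's inequality, $|\det G|\ge1$ forces $G$ to be a permutation matrix.

If $\sum_ju_jP_j=0$ and $u_i\ne0$, then $G=I+e_iu^T/u_i$ leaves all the $P_j$ unchanged and has determinant $2$. This violates (P).

Let $B$ be recoverable, put $A=B^{-1}$, and let $x$ be column $j$ of $B$. The rows of $A$ sum to one, so for $i\ne j$,

$$0=(Ax)_i=x_i+\sum_{\ell\ne i}(-A_{i\ell})(x_i-x_\ell).$$

If $x_i$ were a largest entry of $x$, the right side would be positive. Each diagonal entry of $B$ is therefore the strict maximum of its column, which implies the trace condition.

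For strictness, let $\Sigma$ be a $3\times3$ cyclic shift. The matrix $\frac23I+\frac13\Sigma$ is admissible. Its inverse $\frac43(I-\frac12\Sigma+\frac14\Sigma^2)$ has positive off-diagonal entries, so it is not recoverable.

Next let $\mathcal X$ consist of the two-element subsets of $\{1,\dots,5\}$, and let $P_j$ be uniform on those containing $j$. Then $\sum_j\gamma_jP_j$ is a distribution exactly when $\sum_j\gamma_j=1$ and $\gamma_i+\gamma_j\ge0$ for all $i\ne j$. The vector $(-1,1,1,1,1)/3$ qualifies, so joint irreducibility fails. If a qualifying $\gamma$ has an entry $-t<0$, the other four entries are at least $t$ and sum to $1+t$. Then $t\le1/3$ and $\|\gamma\|_2^2\le4t^2+(1-2t)^2<1$. Hadamard's inequality again gives (P). ∎

### B.2 Proof of Proposition 2

Let $x_{k,m}(j)$ be the median of the frequency of $C_m$ in $2^k$ consecutive observations of source $j$. By (M1), it is the corresponding median for $Z^{ij}$, for every $i$. Property (ii) follows from Proposition 1(a).

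Take $B_k=\Pi_{2^k}$. The limit points of $(\Pi_n)$ form a compact set, and the admissible matrices are relatively open among the stochastic matrices. So (N) implies (i).

With $S^{ij}_k=\{t\le2^k:Y^i_t=j\}$, the remainder in (2) is

$$r_{k,m}(i)=\sum_j2^{-k}\sum_{t\in S_k^{ij}}\big(\mathbf 1\{Z^{ij}_t\in C_m\}-x_{k,m}(j)\big).\tag{6}$$

By (M2), conditioning on $Y$ makes the sets $S^{ij}_k$ deterministic and leaves the law of each stream unchanged. Proposition 1(b), applied to each of the $L^2$ streams, gives (iii). ∎

### B.3 Proof of Proposition 3

We first bound the optimal value of (1) from below.

**Lemma B.1.** *Fix $k$ and suppose that (2) holds for $m\le M$, with $B_k$ stochastic and invertible, $\|B_k^{-1}\|\le b\le M$, $x_{k,m}\ge0$ and $\|r_{k,m}\|\le\delta/M$. If $\eta=2L^2b\delta\le1$, then*

$$|\det(\hat A_kB_k)|\ge(1-\eta)^{L-1}.$$

*Proof.* Let $m$ be retained, and drop the indices. Then $\|r\|\le\delta\|q\|$. Since $\|B\|\le L$, we also have $\|x\|\ge(1-\delta)\|q\|/L$. Note that $b\ge1$, because $B^{-1}\mathbf 1=\mathbf 1$.

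The vector $y=B^{-1}q=x+B^{-1}r$ has all entries at least $-b\delta\|q\|$, and

$$\mathbf 1^Ty\ge\Big(\frac{1-\delta}L-b\delta\Big)\|q\|\ge\frac{\|q\|}{2L}.$$

Thus $Qy\ge0$ for the stochastic matrix $Q=(1-\eta)I+(\eta/L)\mathbf 1\mathbf 1^T$. The rows of $QB^{-1}$ sum to one, and its entries are bounded in absolute value by $b$. So $QB^{-1}$ is feasible in (1). Finally, $\det Q=(1-\eta)^{L-1}$. ∎

*Proof of Proposition 3.* Let $b$ bound $\|B^{-1}\|$ on the compact set in (i). Put $E_k^2=\sum_mm^{-2}\|r_{k,m}\|^2$, and call $k\in W_n$ *good* if $E_k\le M^{-3}$. The number of other indices in $W_n$ is at most

$$M^6\sum_{k>K/2}E_k^2=o(J).$$

For good $k$ and $m\le M$, we have $\|r_{k,m}\|\le M^{-2}$.

We claim that $G_k=\hat A_kB_k$ tends to $I$, uniformly over good $k$. Consider any sequence of good indices $k=k(n)$ along which $n\to\infty$. We have $G_k\mathbf 1=\mathbf 1$, and Lemma B.1 with $\delta=1/M$ gives $\liminf|\det G_k|\ge1$.

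Fix $m$ with $p_m\ne0$. Then $B_k^{-1}q_{k,m}\to p_m$ and $\|q_{k,m}\|\ge\|B_k^{-1}q_{k,m}\|/b$. Hence $m$ is eventually retained, and then

$$G_k\big(B_k^{-1}q_{k,m}\big)\ge0.\tag{7}$$

Below we use that a finite signed measure which is nonnegative on a generating algebra is nonnegative, by the monotone class theorem.

Suppose that $\|G_k\|\to\infty$ along a subsequence. A limit point $U$ of $G_k/\|G_k\|$ satisfies $U\ne0$ and $U\mathbf 1=0$. By (7), it also satisfies $Up_m\ge0$ for all $m$. Each $\sum_jU_{ij}P_j$ is then a nonnegative measure of mass zero. This contradicts the linear independence in Lemma 1.

So $(G_k)$ is bounded. By (7) and (P), any limit point is a permutation matrix, say $\Sigma^{-1}$. Along the corresponding subsequence, $\hat A_k^{-1}=B_k\Sigma+o(1)$. The matrix $\Sigma\hat A_k$ is also a maximizer in (1), and its inverse is $B_k+o(1)$. If $\Sigma\ne I$, then $\operatorname{tr}B_k-\operatorname{tr}(B_k\Sigma)$ is bounded away from zero by (i). This contradicts the choice of $\hat A_k$, and the claim follows.

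Consequently,

$$\hat A_kq_{k,m}-p_m=G_k\big(x_{k,m}+B_k^{-1}r_{k,m}\big)-p_m\to0$$

uniformly over good $k$ and $m\le M$. For large $n$, more than half of the indices in $W_n$ are good. Each coordinatewise median then lies between two values attained at good indices. Clipping cannot increase the error. ∎

### B.4 Proof of Theorem 1

The first assertion follows from Propositions 2 and 3. Since $\Phi$ is uniformly continuous, it implies that $\max_{f\in\mathcal F_M}|\hat R(f)-R(f)|\to0$ almost surely. Moreover,

$$0\le R(\hat f_n)-R^*\le2\max_{f\in\mathcal F_M}|\hat R(f)-R(f)|+\min_{f\in\mathcal F_M}R(f)-R^*.\tag{8}$$

The decision regions of any classifier can be approximated, in the measure $\sum_jP_j$, by sets of the generating algebra. These sets can be made into a partition within the algebra. By continuity of $\Phi$, it follows that $\min_{\mathcal F_M}R\to R^*$. The last sentence of the theorem follows from Lemma 1. ∎

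### B.5 Proof of Proposition 4

Condition on $Y$, and allow constants to depend on it. It suffices to prove the bound for almost every $Y$. Use (2) with $B_k=\Pi_{2^k}$ and $x_{k,m}=p_m$. By (3) and (6), $\mathbb E\|r_{k,m}\|^2=O(2^{-k})$ uniformly in $m$. Summing over $k\in W_n$ and $m\le M$ gives

$$\delta:=M\max_{k\in W_n,\,m\le M}\|r_{k,m}\|=O_P\big(M^{3/2}2^{J/2}n^{-1/2}\big).$$

This is both $o_P(1)$ and $O_P(2^Jn^{-1/2})$. The following estimates hold for large $n$ and small $\delta$, uniformly over $k\in W_n$.

Lemma B.1 gives $|\det G_k|\ge1-O(\delta)$. Each $m_j$ is retained, and $p_{m_j}$ is a positive multiple of $e_j$. So (7) shows that every entry of $G_k$ is at least $-O(\delta)\|G_k\|$. Since the rows of $G_k$ sum to one, this implies $\|G_k\|=O(1)$. Hence $G_k$ is within $O(\delta)$ of a stochastic matrix $S$ with $|\det S|\ge1-O(\delta)$.

By Hadamard's inequality, each row $s$ of $S$ has $\max_js_j\ge\|s\|_2^2\ge1-O(\delta)$. These large entries lie in distinct columns, since otherwise $\det S=O(\delta)$. Thus $G_k$ is within $O(\delta)$ of a permutation matrix, which is $I$ by the trace argument of Section B.3.

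It follows that $\|\hat A_kq_{k,m}-p_m\|=O(\delta)$ for all $m\le M$, and the medians satisfy the same bound. The statement about $R$ follows from (8). ∎

### B.6 Proof of Corollary 1

Let $y_{k,m}(j)$ be the median of $2^{-k}\#\{t\le2^k:X_t\in C_m,\ Y_t=j\}$, and let

$$N_{k,m}(i)=2^{-k}\#\{t\le2^k:X_t\in C_m,\ \varphi_t(Y_t)=i\}.$$

Condition on $(\varphi_t)$. For each $(i,j)$, apply Proposition 1 to the functions $\mathbf 1\{x\in C_m,\ y=j\}$ and the sets $\{t\le2^k:\varphi_t(j)=i\}$. This gives

$$N_{k,m}=T_{2^k}\,y_{k,m}+r'_{k,m},$$

where $r'$ satisfies (iii) almost surely, and $y_{k,m}\to\operatorname{diag}(\rho)p_m$ uniformly in $m$.

Since $C_1=\mathcal X$, we have $y_{k,1}\to\rho$. The entries of $d_k=T_{2^k}y_{k,1}$ are therefore eventually bounded away from zero. Put

$$B_k=\operatorname{diag}(d_k)^{-1}T_{2^k}\operatorname{diag}(y_{k,1}),\qquad x_{k,m}=\operatorname{diag}(y_{k,1})^{-1}y_{k,m}.$$

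The $B_k$ are stochastic and all their limit points are admissible, so (i) holds. Property (ii) is immediate. From $N_{k,m}(i)=q_{k,m}(i)N_{k,1}(i)$, the remainder in (2) is

$$r_{k,m}(i)=\frac{r'_{k,m}(i)-q_{k,m}(i)\,r'_{k,1}(i)}{d_k(i)},$$

which satisfies (iii). The array is thus almost surely regular, and Proposition 3 and (8) apply. ∎

## C Proofs for Section 5

### C.1 Streams with Bursts

Write $\mathcal X=\{u,v,w,a_1,a_2,\dots\}$. The streams of class 2 are constantly $w$. The streams of class 1 are built from independent *layers*.

A layer with parameters $(\eta,\ell,\varepsilon)$ starts a burst at each integer time, independently with probability $\eta$. A burst covers its starting time and the next $\ell-1$ times. Each covered time is *marked* with probability $\varepsilon$, by an independent coin.

Given layers $1,2,\dots$, the stream takes the value $a_k$ at time $t$ if $k$ is the lowest layer that marks $t$. At unmarked times it takes independent values with law $\frac23\delta_u+\frac13\delta_v$.

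Such a stream is a stationary function of an i.i.d. sequence, so it is ergodic. With finitely many layers it is finitely dependent. It is strongly mixing if

$$\sum_{k:\ \ell_k>1}\eta_k\ell_k<\infty .\tag{9}$$

To see this, delete all bursts that start at times $\le0$. The modified stream at times $\ge g\ge1$ is independent of the original stream at times $\le0$. It differs from the original at some time $\ge g$ with probability at most $\sum_{k:\ell_k>g}\eta_k\ell_k$. Hence $\alpha(g)$ is at most twice this sum.

### C.2 Proof of Theorem 2

Sample 1 is a stream of class 1. Sample 2 chooses, by fair coins, between an independent stream of class 1 and the symbol $w$. We construct the layers of these two streams, together with sample sizes $1=n_0<n_1<\cdots$, by induction.

At stage $k$, let $D\ge1$ bound the burst lengths of the earlier layers, and choose

$$0<\theta_k\le\min\Big\{\frac{2^{-k}}{1600\,n_{k-1}},\ \frac1{256D}\Big\}.$$

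Layer $k$ will mark any given time with probability at most $\theta_k$. Since $\sum_k\theta_k<1/100$, the final model has $P_1(v)>1/4$. Its supports are disjoint, so $R^*=0$. It therefore suffices to bound $\Pr(\hat f_{n_k}(v)=2)$ from below, uniformly in $k$.

**A comparison model.** Set $\beta_k=\theta_k$ in cases (a) and (b), and $\beta_k=2^{-k}\theta_k$ in case (c). Consider the following uncontaminated model, with independent samples.

- Its first source is our sample 1, built from the layers below $k$ and a $k$th layer $(1,1,\beta_k)$.
- Its second source is our sample 2, built from the layers below $k$ only.

Both sources are finitely dependent. Only the first charges $a_k$, and only the second charges $w$. So the rule is consistent in this model.

The two marginals are within $1/100$ in total variation of $(\frac23,\frac13,0)$ and $(\frac13,\frac16,\frac12)$ on $(u,v,w)$. A classifier with $f(v)=1$ has minmax error at least $\frac12-\frac1{100}$, whatever its value at $u$. The classifier that assigns only $u$ to class 1 has error at most $\frac13+\frac1{100}$. We can thus choose $n=n_k>n_{k-1}$, divisible by $2^k$, such that $\Pr(\hat f_n(v)=2)\ge3/4$ in the comparison model.

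**The actual layer.** We now choose layer $k$ and an event $E$ with $\Pr(E)\ge1/200$. They will have the following property in the model built from layers $1,\dots,k$: given $E$, the law of the rule's input at size $n$ is within $1/4$ in total variation of its law in the comparison model. We use $(1-1/n)^n\ge1/4$ for $n\ge2$.

*Case (a).* Give both streams the layer $(1/n,2n,\theta_k)$. Let $E$ be the event that the first stream starts a burst in $(-n,0]$ and the second starts none in $(-2n,n]$. Then $\Pr(E)\ge(1-e^{-1})4^{-3}>1/200$. On $E$, all of $[1,n]$ is covered in the first stream and none of it in the second. The two laws coincide.

*Case (b).* Give the first stream the layer $(1,1,\theta_k)$. Give the second the layer $(\eta,n,1)$, where $1-(1-\eta)^n=\theta_k$. Both layers mark a given time with probability $\theta_k$, so the streams have the same marginal. Also $\eta n\le2\theta_k$, so (9) holds. Let $E$ be the event that the second stream starts no burst in $(-n,n]$. Then $\Pr(E)=(1-\theta_k)^2$, and the two laws again coincide.

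*Case (c).* Put $\ell=2^{-k}n$ and give both streams the layer $(1/n,\ell,\theta_k)$. Then (9) holds. Let $E$ be the event that, during $(-\ell,n]$, the second stream starts no burst and the first starts exactly one, at a time in $[1,n/2]$. Then

$$\Pr(E)\ge\tfrac12(1-1/n)^{3n}\ge1/128 .$$

Given $E$, sample 2 has its comparison law and is independent of sample 1. The burst in sample 1 lies inside $[1,n]$. Fix its position.

Call a time *free* if no lower layer of the first stream marks it. Let $N$ and $N'$ count the free times in $[1,n]$ and in the burst. Given the lower layers, the number of occurrences of $a_k$ is $\mathrm{Bin}(N',\theta_k)$ in the actual model and $\mathrm{Bin}(N,\beta_k)$ in the comparison model. In both models the remaining free times receive independent values with law $\frac23\delta_u+\frac13\delta_v$. The total variation distance between the laws of the empirical distributions is therefore at most

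$$\mathbb E\,d_{TV}\big(\mathrm{Bin}(N',\theta_k),\mathrm{Bin}(N,\beta_k)\big).\tag{10}$$

The indicators of free times are stationary with some mean $\phi\ge1/2$, and they are independent at lags $\ge D$. Hence $\operatorname{Var}N'\le\ell D/2$ and $\operatorname{Var}N\le nD/2$. Put $\lambda=\theta_k\phi\ell=\beta_k\phi n$. Then

$$\mathbb E\big|\sqrt{\theta_kN'}-\sqrt\lambda\big|\le\frac{\theta_k\,\mathbb E|N'-\phi\ell|}{\sqrt\lambda}\le\sqrt{\theta_kD},$$

and in the same way $\mathbb E|\sqrt{\beta_kN}-\sqrt\lambda|\le\sqrt{\beta_kD}$.

We use two standard bounds. The first is $d_{TV}(\mathrm{Bin}(N,p),\mathrm{Poi}(Np))\le p$ (Barbour and Hall, 1984). The second is $d_{TV}(\mathrm{Poi}(\lambda),\mathrm{Poi}(\lambda'))\le|\sqrt\lambda-\sqrt{\lambda'}|$, which follows from the Hellinger affinity $\exp(-(\sqrt\lambda-\sqrt{\lambda'})^2/2)$. Together they bound (10) by

$$2\theta_k+2\sqrt{\theta_kD}\le4\sqrt{\theta_kD}\le1/4 .$$

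**Conclusion.** In every case, the model built from layers $1,\dots,k$ has

$$\Pr(\hat f_{n_k}(v)=2)\ge\tfrac1{200}\big(\tfrac34-\tfrac14\big)=\tfrac1{400}.$$

The later layers change the first $n_k$ observations of either sample with total probability at most $2n_k\sum_{k'>k}\theta_{k'}\le1/800$. The final model therefore satisfies $\Pr(R(\hat f_{n_k})\ge1/4)\ge1/800$ for every $k$. ∎
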